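\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal N}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hd}{\hat\delta}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}~}

\begin{document}

\begin{center}
{\LARGE\bf When can one tilt correct the estimated\\[2pt] prediction errors of all small areas?}

\vspace{.3in}
{\sc Summary}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Lahiri and Maiti obtain a nonnegative, second order unbiased estimator of mean squared prediction error (MSPE) by evaluating its leading term at a tilted parameter value. The tilt changes with the area and with the quantity predicted. We ask whether one tilt can serve for all. For finitely many areas in a regular two-level model with an efficient parameter estimator, we determine the biases of order $m^{-1}$, $m$ being the number of areas, that a common, possibly randomized, tilt can attain locally uniformly. Correction is obstructed only where the true model is least favourable for a signed combination of the areas. In the Fay--Herriot model with unequal sampling variances, no common random effects distribution, normal or not, removes the bias over an interval of model variances, and we find the least relative bias with its exact constant. We then show, under moment conditions, that one tilt does suffice if it is applied to the linking density and the parameter estimation term is doubled. The resulting estimator is nonnegative and second order unbiased, uniformly over areas and over all targets below a fixed envelope. The factor two cannot in general be lowered.

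\medskip\noindent
{\it Some key words:} Best predictor; Bias correction; Least favourable distribution; Range preserving estimator; Small area.

\section{\sc Introduction}

Model based small area estimates are usually published with estimates of their MSPE. These should be nonnegative and second order unbiased, that is, have bias $o(m^{-1})$. The Taylor and jackknife corrections of Prasad and Rao (1990) and Jiang, Lahiri and Wan (2002) remove the bias by subtraction, which in general does not protect the sign. Lahiri and Maiti (2006), hereafter LM, moved the correction into the argument of the MSPE function. Their estimate of its leading term is then the true value of that term under a slightly different model. Lahiri, Maiti, Katzoff and Parsons (2007) gave a resampling version.

This different model is chosen anew for every area and every target, so a published table of such estimates need not agree with any one model. The construction also requires a nonzero gradient of the leading term. Later work shares the first feature. In the model of Fay and Herriot (1979), Hirose and Lahiri (2018) obtain a positive, second order unbiased plug-in estimator from an area specific estimator of the model variance, and the matching prior of Datta, Rao and Smith (2005) also depends on the area. For confidence intervals, Hirose (2016) found an adjustment that does not. The general resampling methods of Hall and Maiti (2006), Jiang, Lahiri and Nguyen (2018) and Jiang and Torabi (2020) correct each MSPE, or its logarithm, separately. We know of no result that says whether area specific tilting is necessary.

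This article settles that question for regular models. We characterize the biases attainable by a common tilt, which also replaces the gradient condition of LM by a necessary and sufficient one. In the Fay--Herriot model we compute the least bias over all estimators of the random effects distribution. Finally, we give a tilt that depends neither on the sampling distribution of the area nor on the target, and show that it works once a coefficient $1$ in the LM estimator is changed to $2$. It needs no gradient condition and no smoothness of the target.

Section 2 states the problem and Section 3 defines the new estimator. The main results are in Section 4, examples in Section 5 and concluding remarks in Section 6. All proofs are in the Appendix.

\section{\sc Existing Methods and the Common Tilt Problem}

Let $(\theta_i,y_i)$, $i=1,2,\ldots$, be independent, and let $y_1,\ldots,y_m$ be observed. Given $\theta_i$, the variable $y_i$ has an arbitrary known distribution. The linking model gives $\theta_i$ a positive density $g_i(\theta;\delta)=g(\theta\mid x_i;\delta)$ with respect to a fixed measure. Here $x_i$ is a covariate and $\delta$ lies in an open set $\Delta\subset\R^k$. The best predictor of a target $h(\theta_i)$ is $H_i(\delta)=E_\delta\{h(\theta_i)\mid y_i\}$. For an estimator $\hd$, the MSPE of $H_i(\hd)$ is
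\begin{equation}
M_i(\delta)=E_\delta\{H_i(\delta)-h(\theta_i)\}^2+E_\delta\{H_i(\hd)-H_i(\delta)\}^2
\equiv M_{1i}(\delta)+M_{2i}(\delta).
\end{equation}
The first term is a Bayes risk. We write $M_{1i}(G)$ for the Bayes risk when $\theta_i$ has an arbitrary distribution or density $G$.

The LM estimator is
\begin{equation}\label{LM}
M_{1i}(\tilde\delta_i)+M_{2i}(\hd),
\end{equation}
where $\tilde\delta_i$ is $\hd$ shifted by an amount of order $m^{-1}$ along a direction in which $M_{1i}$ has nonzero derivative. Under their conditions the second term has bias $o(m^{-1})$. The issue is therefore the bias of the first term when $\tilde\delta_i$ is not allowed to depend on $i$.

Fix $q$ areas, labelled $1,\ldots,q$, each with its own target, and put $F=(M_{11},\ldots,M_{1q})^T$. Let $\C\subset\R^q$ contain $F(\Delta)$. The choice $\C=F(\Delta)$ describes a common tilt of the parameter. A larger $\C$ lets the tilted model leave the parametric family. We consider $\C$-valued estimators $T_m$, possibly randomized, that satisfy a deterministic bound $\|T_m\|=O(m^K)$ for some $K$. This bound is automatic when $\C$ is bounded. A continuous function $\omega$ on an open set $U\subset\Delta$ is an {\it attainable bias} if, for some such $T_m$,
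\[
m\{E_\delta T_m-F(\delta)\}\to\omega(\delta)\quad\mbox{locally uniformly on }U.
\]
Second order unbiasedness is the case $\omega=0$. The corresponding question for exact unbiasedness is that of range preserving estimation; see Hoeffding (1984).

\section{\sc The Proposed Estimator of the MSPE}

\subsection{\it Motivation}

Let $r_i(\theta;\delta)=E[\{H_i(\delta)-h(\theta_i)\}^2\mid\theta_i=\theta]$ be the risk function of the best predictor. Orthogonality gives, for any $\delta'$,
\begin{equation}\label{orth}
M_{1i}(\delta')=\int r_i(\theta;\delta)\,g_i(\theta;\delta')\,d\theta-E_{\delta'}\{H_i(\delta')-H_i(\delta)\}^2 .
\end{equation}
At $\delta'=\hd$ this splits the plug-in bias into two parts. The integral is linear in the density. Its bias can thus be removed, for all areas and targets together, by removing the bias of $g_i(\theta;\hd)$. The last term contributes approximately $-M_{2i}$, because the predictor has been optimized for the fitted model. So $M_{2i}$ should be added twice: once to cancel this optimism, and once because it is part of the MSPE.

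This is the reasoning behind the factor two of Akaike (1974), and the same factor is familiar from Prasad and Rao (1990). Moving a plug-in density out of its family by a second derivative term appears, with the opposite sign and for another purpose, in Komaki (1996).

\subsection{\it Definition of the proposed estimator}

Let $s_i=\nabla\log g_i$, where $\nabla$ acts on $\delta$. For a vector $b$ and a matrix $V$, put
\[
\psi_i(\theta;\delta,b,V)=b^Ts_i+\tfrac12\tr\{V(s_is_i^T+\nabla s_i)\}.
\]
As in LM, let $\hat b$ and $\hat V$ estimate the bias and the variance matrix of $\hd$, with $\hat V$ nonnegative definite. Let $\bar\psi_i(\theta)$ be $\psi_i(\theta;\hd,\hat b,\hat V)$ truncated to $[-\frac12,\frac12]$. The {\it tilted linking density} is
\begin{equation}\label{tilt}
\tilde g_i(\theta)=w_i(\theta)g_i(\theta;\hd),\qquad
w_i(\theta)=\frac{1-\bar\psi_i(\theta)}{\int\{1-\bar\psi_i(t)\}g_i(t;\hd)\,dt}\in[\tfrac13,3].
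\end{equation}
It depends on $i$ only through $x_i$, and not on $h$. It is thus a single fitted model for $\theta$ given $x$. Next, define
\[
Q_i(\delta)=E_\delta\{\nabla H_i(\delta)\nabla H_i(\delta)^T\},\qquad \hat M_{2i}=\tr\{\hat VQ_i(\hd)\},
\]
where $\nabla H_i(\delta)=\operatorname{cov}_\delta\{h(\theta_i),s_i\mid y_i\}$. We propose
\begin{equation}\label{new}
\hat M_i=M_{1i}(\tilde g_i)+2\hat M_{2i}.
\end{equation}
A version that avoids recomputing the predictor is
\begin{equation}\label{newstar}
\hat M_i^*=\int r_i(\theta;\hd)\,w_i(\theta)\,g_i(\theta;\hd)\,d\theta+2\hat M_{2i}.
\end{equation}
Its first term is a one-level parametric bootstrap of the squared error, with positive weights $w_i$. Both estimators are nonnegative quadratic forms in $h$. For a vector of targets in one area they therefore give nonnegative definite MSPE matrices.

\section{\sc Theoretical Properties}

Throughout, targets are measurable functions with $|h|\le\bar h$, for a fixed envelope $\bar h\ge1$.

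\head{Condition R:} Each $\delta_0\in\Delta$ is the centre of a closed ball $\N\subset\Delta$ on which the following hold. Limits and bounds are uniform in $\delta\in\N$, in $i$ and in $h$.
\begin{enumerate}
\item $\log g_i$ is three times continuously differentiable in $\delta$, and its derivatives of orders one to three are bounded in norm on $\N$ by $W_i(\theta)\ge1$. Further, $E_{\delta_0}e^{t_0W_i(\theta_i)}=O(1)$ for some $t_0>0$, and $E_{\delta_0}\bar h(\theta_i)^n=O(1)$ for each $n$.
\item The average Fisher information of $y_1,\ldots,y_m$ converges to a continuous positive definite matrix $I(\delta)$.
\item The estimator $\hd$ takes values in $\Delta$, and $E_\delta\|m^{1/2}(\hd-\delta)\|^n=O(1)$ for each $n$. For continuous $a$ and $\Sigma$,
\[
mE_\delta(\hd-\delta)\to a(\delta),\qquad mE_\delta(\hd-\delta)(\hd-\delta)^T\to\Sigma(\delta).
\]
\item (i) $m\hat b\to a(\delta)$ and $m\hat V\to\Sigma(\delta)$ in every $L^n$.\\
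(ii) There are statistics $\hd_{(i)}$, not involving $y_i$, with $E_\delta\|\hd-\hd_{(i)}\|^4=o(m^{-2})$.\\
(iii) $E_\delta\{H_i(\hd)^4+M_{1i}(\hd)^2+\hat M_{2i}^2\}=O(m^K)$ for some $K$.
\end{enumerate}

Condition R.1 holds for normal linking densities with bounded covariates, and for gamma and beta densities, with any bounded or polynomial envelope. Conditions R.3 and R.4(i) are versions, with all moments, of assumptions made by LM. Condition R.4(ii) says that no single area dominates $\hd$. Condition R.4(iii) only excludes wild behaviour far from $\delta$; it follows from R.4(i) if $\bar h$ is bounded and $E_\delta\|s_i\|^2$ is bounded over $i$ and $\Delta$. No smoothness of $M_{1i}$ or $M_{2i}$ is assumed. We call $\hd$ {\it efficient} if $\Sigma=I^{-1}$.

Define $L=(L_1,\ldots,L_q)^T$ and the normal cone $N(\delta)$ by
\[
L_i=\tfrac12\tr(I^{-1}\nabla^2M_{1i}),\qquad
N(\delta)=\{\ell\in\R^q:\ \ell^Tc\le\ell^TF(\delta)\mbox{ for all }c\in\C\}.
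\]
Thus $\ell\in N(\delta)$ means that, among the permitted models, the true one is least favourable for the combination $\sum\ell_iM_{1i}$. The weights may have either sign. Our first result shows that these combinations are the only obstruction.

\head{Theorem 1:} {\it (i) Under R.1 and R.2, every bias $\omega$ attainable on $U$ satisfies
\begin{equation}\label{cone}
\ell^T\omega(\delta)\le\ell^TL(\delta)\quad\mbox{for all }\delta\in U,\ \ell\in N(\delta).
\end{equation}
(ii) If also R.3 holds for an efficient $\hd$, every continuous $\omega$ satisfying \eqref{cone} is attainable.}

\medskip
Under the conditions of (ii), a common second order unbiased tilt therefore exists on $U$ if and only if $\nabla^2(\ell^TF)(\delta)=0$ for all $\delta\in U$ and $\ell\in N(\delta)$. For $q=1$ and $\C=F(\Delta)$, this says that $U$ contains no {\it global} maximum or minimum of $M_{11}$ with nonzero Hessian. Other stationary points, which LM had to exclude, do no harm. The tilt constructed in the proof makes a large jump with probability $O(m^{-1})$.

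The next result allows the tilted distribution to be arbitrary. Put $\mu_i=\tr(I^{-1}Q_i)$. This is the limit of $mM_{2i}$ for an efficient $\hd$; see \eqref{M2} below.

\head{Theorem 2:} {\it Assume R.1 and R.2. Let the $q$ areas have the same linking distribution, and let $\C$ consist of all finite vectors $(M_{11}(G),\ldots,M_{1q}(G))^T$, with $G$ arbitrary. If $\ell\in N(\delta)$, then $\sum\ell_ir_i(\theta;\delta)$ is almost surely constant in $\theta$, and $\ell^TL(\delta)=-\ell^T\mu(\delta)$. Hence \eqref{cone} becomes
\begin{equation}\label{cone2}
\ell^T\omega(\delta)\le-\ell^T\mu(\delta)\quad\mbox{for all }\delta\in U,\ \ell\in N(\delta).
\end{equation}}

In particular, there is no constraint where $1,r_1,\ldots,r_q$ are linearly independent. The Fay--Herriot model lies at the other extreme. There $y_i\mid\theta_i\sim N(\theta_i,D_i)$, $\theta_i=x_i^T\beta+u_i$, $u_i\sim N(0,A)$ and $h(\theta)=\theta$. Write
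\[
B_i=\frac{D_i}{A+D_i},\qquad M_{1i}(A)=AB_i,\qquad v(A)=\frac{2}{\sum_{l=1}^m(A+D_l)^{-2}},
\]
\begin{equation}\label{kappa}
\kappa_m(A)=\frac{v(A)}{A^2}\max_{i,j\le m}\frac{B_iB_j|B_i-B_j|}{B_i+B_j}.
\end{equation}
Let $\tilde G$ be any estimator, possibly randomized, of the common distribution of the $u_i$. Put ${\rm Bias}_i(A)=E\,M_{1i}(\tilde G)-M_{1i}(A)$, suppressing $\beta$. The following theorem uses neither Condition R nor convergence of the bias.

\head{Theorem 3:} {\it (i) For every $m$, $\beta$, $\tilde G$, $0<A_0<A_1$ and pair with $D_i<D_j$,
\[
\sup_{A_0\le A\le A_1}\left\{\frac{{\rm Bias}_j(A)}{B_j^2}-\frac{{\rm Bias}_i(A)}{B_i^2}\right\}
\ge\frac{D_j-D_i}{(A_1+D_i)(A_1+D_j)}\left\{\frac1{v(A_0)}+\frac{4\pi^2}{(A_1-A_0)^2}\right\}^{-1}.
\]
(ii) Let the dimension of $\beta$ be fixed, and let the $D_i$ be bounded away from $0$ and $\infty$ and not all equal. For any compact interval $J\subset(0,\infty)$ of positive length,
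\[
\inf_{\tilde G}\ \sup_{\beta,\,A\in J}\ \max_{i\le m}\frac{|{\rm Bias}_i(A)|}{\kappa_m(A)M_{1i}(A)}\to1\quad\mbox{as }m\to\infty.
\]
The limit is attained by a normal $\tilde G$ with a nonrandomized estimate of the variance.}

\medskip
Here $\kappa_m$ is of exact order $m^{-1}$. So the area specific tilts in \eqref{LM} cannot be merged, and leaving the normal family gains nothing at this order. The proposed estimator avoids the obstruction.

\head{Theorem 4:} {\it Assume R.1, R.3 and R.4.

\noindent(i) Locally uniformly in $\delta$,
\[
\max_{i\le m}\ \sup_{|h|\le\bar h}|E_\delta\hat M_i-M_i(\delta)|=o(m^{-1}),
\]
and the same holds for $\hat M_i^*$.

\noindent(ii) Assume also the setting of Theorem 2, with $\hd$ efficient. Then $M_{1i}(\tilde g_i)$ has limiting bias $\omega_i=-\mu_i$, which gives equality in every constraint \eqref{cone2}. Suppose that $\ell^T\mu(\delta)>0$ for some $\ell\in N(\delta)$. If $T_m$ is $\C$-valued and polynomially bounded, and $T_{mi}+c\hat M_{2i}$ is second order unbiased for $M_i$, $i\le q$, uniformly near $\delta$, then the constant $c$ is at least $2$.}

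\section{\sc Examples}

\head{Fay--Herriot model.} If half of the areas have $D_i=A$ and half have $D_i=9A$, then \eqref{kappa} gives $\kappa_m\approx1.98/m$. This is the asymptotic cost, in relative bias of the leading term, of using a common tilt in \eqref{LM}.

To identify \eqref{new}, use the customary notation $g_{1i}=AB_i$, $g_{2i}=B_i^2x_i^T\hat V_{\beta\beta}x_i$ and $g_{3i}=B_i^2\hat V_{AA}/(A+D_i)$, evaluated at $\hat A$. Then $\hat M_{2i}=g_{2i}+g_{3i}$. To order $m^{-1}$, the tilt lowers the second moment of $\theta_i-x_i^T\hat\beta$ by $\hat b_A+x_i^T\hat V_{\beta\beta}x_i$. To that order, therefore,
\[
\hat M_i=g_{1i}+g_{2i}+2g_{3i}-B_i^2\hat b_A,
\]
which is the estimator of Datta and Lahiri (2000). Theorem 4 extends it, with its sign guaranteed, to nonnormal models and to nonsmooth targets such as poverty indicators.

\head{Conjugate models.} Let $h(\theta)=\theta$, and let the prior have mean $\eta$ and precision $\nu$. For an area of size $n_i$ one has $M_{1i}=c(\eta,\nu)/(\nu+n_i)$. Here $c=\eta$ in the Poisson--gamma model and $c=\eta(1-\eta)\nu/(\nu+1)$ in the binomial--beta model. Take three distinct sizes and any true $\nu$. Partial fractions give $\ell$ such that
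\[
\ell^TF(\eta',\nu')=-c(\eta',\nu')\,(\nu'-\nu)^2\Big/\prod_{i=1}^3(\nu'+n_i).
\]
This has a global maximum with nonzero Hessian at the true parameter. Under R.2, Theorem 1(i) then shows that no common parameter tilt is second order unbiased on any open set.

\head{A single area.} In the binomial--beta model, the prior with $\eta=\frac12$ and $\nu=n_i^{1/2}$ is least favourable among all distributions (Hodges and Lehmann, 1950). For $n_i=4$ it is the uniform distribution. Since $\partial H_i/\partial\eta\ne0$, we have $\mu_i>0$. The gradient condition of LM fails at this interior point, and Theorem 2 shows that no other tilt can repair \eqref{LM} uniformly near it. The coefficient $2$ is needed even for one area.

\head{An unsampled area.} Let $y_i$ be uninformative. Let the linking distribution at $\delta$ have no atoms, and let some coordinate of $s_i$ be nondegenerate. Choose a set $S$ of probability $\frac12$ on which that coordinate takes its upper half of values, and let $h=1_S$. Then $M_{1i}(G)=G(S)\{1-G(S)\}$ is maximal at the true model, and $\nabla H_i=E_\delta(1_Ss_i)\ne0$. Theorem 4(ii) applies with $\ell=1$. In every such linking model, a method of this form that covers unsampled areas and all indicator targets must have $c\ge2$.

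\section{\sc Conclusions}

A tilted estimate is a Bayes risk of some model, and so it cannot pass beyond a least favourable value. Theorem 1 shows that this remark, applied to signed combinations of areas, accounts for every failure of common tilting at order $m^{-1}$. In the Fay--Herriot model with unequal variances the failure occurs on every interval of model variances. Counting the estimation term twice removes it, and one corrected linking model then serves all areas and targets. Our results concern interior parameter values, a fixed parameter dimension and known sampling distributions. We have not studied the finite sample behaviour of \eqref{new} by simulation.

\vspace{.3in}
\begin{center}{\Large\sc Appendix}\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Fix $\delta_0$, write $E_0=E_{\delta_0}$, and drop the index $i$ where possible. Constants $C$ and order symbols are uniform in $i$, $h$ and $\delta\in\N$. Shrink the radius $\epsilon$ of $\N$ until $\Lambda=e^{2\epsilon W}$ has a bounded moment of order $100$ under $E_0$. This is ample for the uses of H\"older's inequality below. The ratio of any two linking densities indexed by $\N$ lies in $[\Lambda^{-1},\Lambda]$. By Bayes' formula and Jensen's inequality, for $\phi\ge0$ and $\delta\in\N$,
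\[
E_\delta\phi\le E_0(\Lambda\phi),\qquad E_\delta(\phi\mid y)\le E_0(\Lambda\phi\mid y)E_0(\Lambda\mid y).
\]
Now $\nabla H$ is the posterior covariance of $h$ and $s$. Also, $\nabla^2H$ is the posterior covariance of $h$ and $\nabla s$ plus the posterior cumulant of $(h,s,s)$. Hence, on $\N$,
\begin{equation}\label{env}
|H|+\|\nabla H\|+\|\nabla^2H\|\le Y\equiv C\{E_0(\bar hW^2\Lambda\mid y)E_0(\Lambda\mid y)\}^3,
\end{equation}
where $E_0Y^8\le C$ and $E_\delta Y^4\le C$. By dominated convergence, $M_1=E_\delta h^2-E_\delta H^2$ is twice continuously differentiable, and $E_\delta\psi(\theta;\delta,b,V)=0$. Put
\[
\Gamma(\delta;b,V)=E_\delta\{r(\theta;\delta)\psi(\theta;\delta,b,V)\},
\]
which is linear in $(b,V)$.

\head{Lemma 1:} {\it $Q$ and the coefficients of $\Gamma$ are uniformly bounded and uniformly Lipschitz on $\N$. For $\delta,\delta+d\in\N$,
\[
M_1(\delta+d)=M_1(\delta)+\Gamma(\delta;d,dd^T)-d^TQ(\delta)d+O(\|d\|^3).
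\]}
{\bf Proof:} Write $Q$ and the coefficients of $\Gamma$ as expectations under $E_0$. The integrands and their first derivatives in $\delta$ are bounded by $C(Y+\bar h)^2W^3\Lambda$, which proves the first claim. For the second, insert in \eqref{orth} the expansions
\[
\frac{g(\theta;\delta+d)}{g(\theta;\delta)}=1+\psi(\theta;\delta,d,dd^T)+O(\|d\|^3W^3\Lambda),\qquad
H(\delta+d)-H(\delta)=d^T\nabla H+O(\|d\|^2Y).
\]
In the last term of \eqref{orth} it suffices to use that the density ratio is $1+O(\|d\|W\Lambda)$. \hfill$\Box$

\head{Lemma 2:} {\it Let $H$ and $r$ be the best predictor and its risk function under $G$. If $w\in[\frac13,3]$ is a density with respect to $G$, then
\[
0\le E_G(wr)-M_1(wG)\le3E_G\{(w-1)^2r\}.
\]}
{\bf Proof:} The best predictor under $wG$ is $H+E_G\{(w-1)(h-H)\mid y\}/E_G(w\mid y)$. The difference in the lemma therefore equals
\[
E_G\big([E_G\{(w-1)(h-H)\mid y\}]^2/E_G(w\mid y)\big).
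\]
Apply Jensen's inequality and $w\ge\frac13$. \hfill$\Box$

\head{Proof of Theorem 1(i):} Fix $\delta_0\in U$ and write $I=I(\delta_0)$. Let $P_u$ be the law of the data at $\delta_0+m^{-1/2}u$, and let $X_m$ be $m^{-1/2}$ times their score at $\delta_0$. Define $R_m(u)$ by
\[
\log(dP_u/dP_0)=u^TX_m-\tfrac12u^TIu+R_m(u).
\]
We first show that, for fixed $u$, $\zeta>0$ and $n$,
\begin{equation}\label{lan}
P_0\{|R_m(u)|>\zeta\}+P_u\{|R_m(u)|>\zeta\}=O(m^{-n}),\qquad E_0e^{u^TX_m}=O(1).
\end{equation}
The first three derivatives of the log density of $y_i$ at $\delta\in\N$ are polynomials in posterior expectations of products of derivatives of $\log g_i$. By Jensen's inequality they have bounded moments of all orders under $\delta$. By the Cauchy--Schwarz inequality the same holds under any other point of $\N$.

The average second derivative at $\delta_0$ has mean $-I+o(1)$ under $P_0$, and its mean under $P_u$ differs by $O(m^{-1/2})$. By the Marcinkiewicz--Zygmund inequality it lies within $O(m^{-1/2})$ of its mean in every $L^n$. The third order Taylor remainder, in integral form, is also $O(m^{-1/2})$ in every $L^n$. Markov's inequality gives the first part of \eqref{lan}. The second part holds because the individual scores $E_0(s_i\mid y_i)$ are independent and centred, with a bounded exponential moment.

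Take $\ell\in N(\delta_0)$. Put $\Xi=-\nabla^2(\ell^TF)(\delta_0)$, $\gamma=-\ell^T\omega(\delta_0)$ and
\[
Z_m=m\,\ell^T\{F(\delta_0)-T_m\}\ge0.
\]
Since $\delta_0$ maximizes $\ell^TF$, its gradient vanishes there. Attainability then gives $E_{P_u}Z_m\to\frac12u^T\Xi u+\gamma$.

The variable $Z_m$ is polynomially bounded. By \eqref{lan} and the Cauchy--Schwarz inequality, the event $\{|R_m(u)|>\zeta\}$ contributes $o(1)$ to both $E_{P_u}Z_m$ and $E_0(Z_me^{u^TX_m})$. Off this event, the likelihood ratio is within a factor $e^{\zeta}$ of $\exp(u^TX_m-u^TIu/2)$. Letting $\zeta\downarrow0$, we see that the nonnegative measures $\nu_m(dx)=E_0(Z_m;X_m\in dx)$ satisfy
\begin{equation}\label{lap}
\int e^{u^Tx}\nu_m(dx)\to e^{u^TIu/2}\big(\tfrac12u^T\Xi u+\gamma\big)\quad\mbox{for all }u\in\R^k.
\end{equation}
They are thus bounded and tight, and each $e^{u^Tx}$ is uniformly integrable. A weak limit point is a nonnegative measure whose Laplace transform is the right side of \eqref{lap}. That is also the transform of the signed density
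\[
\varphi_I(x)\big\{\tfrac12x^TI^{-1}\Xi I^{-1}x-\tfrac12\tr(I^{-1}\Xi)+\gamma\big\},
\]
where $\varphi_I$ is the $N(0,I)$ density. By uniqueness of Laplace transforms this continuous density is nonnegative. At $x=0$ we get $\gamma\ge\frac12\tr(I^{-1}\Xi)=-\ell^TL(\delta_0)$, which is \eqref{cone}. \hfill$\Box$

\head{Proof of Theorem 1(ii):} Let $\dot F$ be the Jacobian of $F$, and put $z=\omega-L-\dot Fa$. For $\ell\in N(\delta)$ we have $\ell^T\dot F(\delta)=0$, so $\ell^Tz(\delta)\le0$. By the bipolar theorem, $z(\delta)$ lies in the closed convex cone generated by $\C-F(\delta)$.

Fix a compact $U_0\subset U$ and $\zeta>0$. At each point of $U_0$, some finite nonnegative combination of vectors $c-F(\delta)$, $c\in\C$, is at distance less than $\zeta$ from $z(\delta)$. By continuity, the same points $c$ and coefficients work in a neighbourhood. A partition of unity then gives $c_1,\ldots,c_n\in\C$ and bounded continuous functions $\lambda_j\ge0$ with
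\[
\Big\|\sum_j\lambda_j(\delta)\{c_j-F(\delta)\}-z(\delta)\Big\|\le\zeta\quad\mbox{on }U_0.
\]
Let $\bar\delta=\hd$ when $\hd$ is in a fixed compact neighbourhood of $U_0$ in $\Delta$, and let $\bar\delta$ be a fixed point of $U_0$ otherwise. For large $m$, set $T_m=c_j$ with conditional probability $\lambda_j(\bar\delta)/m$, and $T_m=F(\bar\delta)$ with the remaining probability. By R.3 and Taylor's theorem, uniformly on $U_0$,
\[
m\{E_\delta T_m-F(\delta)\}\to L(\delta)+\dot F(\delta)a(\delta)+\sum_j\lambda_j(\delta)\{c_j-F(\delta)\}.
\]
The limit is within $\zeta$ of $\omega(\delta)$. Now let $U_0$ exhaust $U$ and let $\zeta\downarrow0$. Pass from one construction to the next slowly enough that the convergence error vanishes and $\|T_m\|\le m$ for large $m$. This diagonal sequence attains $\omega$. \hfill$\Box$

\head{Proof of Theorem 2:} Let $G$ be the true linking distribution, and let $\phi$ be bounded with $E_G\phi=0$. By Lemma 2,
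\[
M_{1i}\{(1+t\phi)G\}=M_{1i}(G)+tE_G(\phi r_i)+O(t^2)\quad\mbox{as }t\to0.
\]
If $\ell\in N(\delta)$, it follows that $E_G(\phi\sum\ell_ir_i)=0$ for every such $\phi$. Hence $\sum\ell_ir_i$ is almost surely constant. Since $\psi$ is common to the areas and has mean zero, $\sum\ell_i\Gamma_i(\delta;b,V)=0$ for all $b$ and $V$. Lemma 1 now gives $\frac12\nabla^2(\ell^TF)=-\sum\ell_iQ_i$, and so $\ell^TL=-\ell^T\mu$. \hfill$\Box$

\head{Proof of Theorem 3(i):} For any distribution $G$, let $\mathcal J_i$ be the Fisher information for location of $G*N(0,D_i)$. Then $0<\mathcal J_i\le1/D_i$, and the identity of Brown (1971) states that $M_{1i}(G)=D_i-D_i^2\mathcal J_i$. Equivalently,
\[
M_{1i}(G)=M_{1i}(\alpha_i),\qquad \alpha_i=\mathcal J_i^{-1}-D_i\ge0,
\]
where $M_{1i}(\alpha)=\alpha D_i/(\alpha+D_i)$. The inequality of Stam (1959) says that reciprocal Fisher information is superadditive under convolution. It gives $\mathcal J_j^{-1}\ge\mathcal J_i^{-1}+D_j-D_i$, that is, $\alpha_j\ge\alpha_i$. This is the single crossing property of Guo, Wu, Shamai and Verd\'u (2011).

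Apply this to $\tilde G$ and write $\alpha=\alpha_i$. Then $M_{1i}(\tilde G)=M_{1i}(\alpha)$ and $M_{1j}(\tilde G)\ge M_{1j}(\alpha)$. For each area $l$ there is the exact identity
\[
\frac{M_{1l}(\alpha)-M_{1l}(A)}{B_l^2}=(\alpha-A)-\frac{(\alpha-A)^2}{\alpha+D_l}.
\]
Subtracting the cases $l=j$ and $l=i$ gives
\begin{equation}\label{risk}
\frac{{\rm Bias}_j(A)}{B_j^2}-\frac{{\rm Bias}_i(A)}{B_i^2}\ge(D_j-D_i)\,E\frac{(\alpha-A)^2}{(\alpha+D_i)(\alpha+D_j)}.
\end{equation}
The contrast of biases is thus at least the {\it risk} of $\alpha$ as an estimator of $A$.

Each ratio $(\alpha-A)/(\alpha+D_l)$ increases with $\alpha$ and vanishes at $A$. For $A\in[A_0,A_1]$, the loss in \eqref{risk} therefore does not increase when $\alpha$ is replaced by its projection $\bar\alpha$ onto this interval. So the loss is at least $(\bar\alpha-A)^2/\{(A_1+D_i)(A_1+D_j)\}$.

The van Trees inequality (Gill and Levit, 1995) bounds the prior average of $E(\bar\alpha-A)^2$ below by the reciprocal of the sum of the average Fisher information and the prior's information. With $\beta$ fixed, the Fisher information is $1/v(A)\le1/v(A_0)$. The squared cosine prior on $[A_0,A_1]$ has information $4\pi^2/(A_1-A_0)^2$. This proves (i). \hfill$\Box$

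\head{Proof of Theorem 3(ii):} Put $\tau_l=1/(A+D_l)$, so that $B_j-B_i=A(\tau_i-\tau_j)$. The definition \eqref{kappa} says that
\begin{equation}\label{pair}
v\,|\tau_i-\tau_j|\le\kappa_mA(B_i^{-1}+B_j^{-1})\quad\mbox{for all }i,j,
\end{equation}
with equality for some pair.

For the lower bound, let $A_0$ be the left end of $J$ and $A_1=A_0+m^{-1/4}$. Take a pair with $D_i<D_j$ that gives equality at $A_0$. Suppose that $|{\rm Bias}_l|\le\rho\kappa_mAB_l$ on $J$ for all $l$. The left side in (i) is then at most
\[
\{1+o(1)\}\,\rho\,\kappa_mA(B_i^{-1}+B_j^{-1}),
\]
and the right side is $\{1+o(1)\}v(\tau_i-\tau_j)$, both evaluated at $A_0$. The $o(1)$ terms do not depend on $\tilde G$. Hence $\rho\ge1-o(1)$.

For the upper bound, let $A^\circ$ be the usual moment estimator computed from the first $\lfloor m^{1/2}\rfloor$ areas and projected onto $J$. It is uniformly consistent on $J$. From the other areas form orthonormal error contrasts that diagonalize the sampling covariance matrix. They are independent variables $z_l\sim N(0,A+d_l)$, and the $d_l$ interlace the $D_l$ of those areas. Put
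\[
\hat A=\sum_l(A^\circ+d_l)^{-2}(z_l^2-d_l)\Big/\sum_l(A^\circ+d_l)^{-2}.
\]
Conditioning on $A^\circ$ shows that, uniformly in $\beta$ and $A\in J$,
\[
E\hat A=A,\qquad E(\hat A-A)^2=v(A)+o(m^{-1}),\qquad E(\hat A-A)^4=O(m^{-2}).
\]
Let $\bar A$ be the projection of $\hat A$ onto a compact interval $J'\subset(0,\infty)$ that has $J$ in its interior. This changes the first two moments about $A$ by $O(m^{-2})$. Define
\[
t(A)=\max_{l\le m}(v\tau_l-\kappa_mA/B_l),\qquad \tilde G=N\{0,\bar A+t(\bar A)\}.
\]
The functions $mt$ are uniformly bounded and uniformly Lipschitz on $J'$, so the variance is positive for large $m$. Since $M_{1i}'=B_i^2$ and $M_{1i}''=-2B_i^2\tau_i$, Taylor's theorem gives
\[
{\rm Bias}_i(A)=B_i^2\{t(A)-v\tau_i\}+o(m^{-1})
\]
uniformly. By the definition of $t$ and \eqref{pair}, $|t-v\tau_i|\le\kappa_mA/B_i$. Thus $|{\rm Bias}_i|\le\kappa_mM_{1i}+o(m^{-1})$. As $m\kappa_m$ is bounded away from zero for large $m$, the result follows. \hfill$\Box$

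\head{Proof of Theorem 4:} Let $\delta$ lie in the ball about $\delta_0$ of radius $\epsilon/2$. Put $d=\hd-\delta$ and $\rho=\|\hat b\|+\|\hat V\|$. By R.3, $P(\hd\notin\N)=O(m^{-n})$ for every $n$. Also $0\le\hat M\le\hat M^*\le3M_1(\hd)+2\hat M_2$. By R.4 and the Cauchy--Schwarz inequality, the event $\{\hd\notin\N\}$ contributes $o(m^{-1})$ to each expectation below. We therefore expand on $\{\hd\in\N\}$.

Write $\hat E$ for integration over $\theta$ against $g(\theta;\hd)$, and $\psi=\psi(\theta;\hd,\hat b,\hat V)$. We have $|\psi|\le C\rho W^2$, $\hat E\psi=0$ and $|\psi-\bar\psi|\le2\psi^2$. Hence $|\hat E\bar\psi|\le2\hat E\psi^2\le C\rho^2$. From \eqref{tilt},
\[
w-1=\frac{\hat E\bar\psi-\bar\psi}{1-\hat E\bar\psi},\qquad w-1+\psi=(\psi-\bar\psi)+w\hat E\bar\psi.
\]
It follows that $|w-1|\le C\rho W^2$ and $|w-1+\psi|\le C\rho^2W^4$. By Lemma 2 and \eqref{env}, both $M_1(\tilde g)$ and $\hat E\{w\,r(\theta;\hd)\}$ equal
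\[
M_1(\hd)-\Gamma(\hd;\hat b,\hat V)+O(\rho^2).
\]
By Lemma 1, this is
\[
M_1(\delta)+\Gamma(\delta;d-\hat b,dd^T-\hat V)-d^TQ(\delta)d+O(\|d\|^3+\rho\|d\|+\rho^2).
\]
By R.3 and R.4(i), the $\Gamma$ term and the remainder have expectation $o(m^{-1})$. Therefore
\begin{equation}\label{M1}
E_\delta M_1(\tilde g)=M_1(\delta)-m^{-1}\tr(\Sigma Q)+o(m^{-1}),
\end{equation}
and likewise for the first term of \eqref{newstar}. Since $Q$ is Lipschitz, we also have
\begin{equation}\label{M2hat}
E_\delta\hat M_2=m^{-1}\tr(\Sigma Q)+o(m^{-1}).
\end{equation}

It remains to expand the true $M_2$. Put $d_{(i)}=\hd_{(i)}-\delta$. On $\{\hd\in\N\}$, \eqref{env} gives
\[
|H_i(\hd)-H_i(\delta)-d_{(i)}^T\nabla H_i(\delta)|\le CY(\|d-d_{(i)}\|+\|d\|^2).
\]
The right side is $o(m^{-1/2})$ in $L^2$, by R.3 and R.4(ii). The vector $d_{(i)}$ is independent of $\nabla H_i(\delta)$, and $mE_\delta(d_{(i)}d_{(i)}^T)\to\Sigma$. Hence
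\begin{equation}\label{M2}
M_2(\delta)=m^{-1}\tr(\Sigma Q)+o(m^{-1}).
\end{equation}
Adding \eqref{M1} to twice \eqref{M2hat} and comparing with \eqref{M2} proves (i), since all bounds are uniform in $i$ and $h$.

For (ii), $\tr(\Sigma Q_i)=\mu_i$, so the first claim is \eqref{M1}. If $T_{mi}+c\hat M_{2i}$ is second order unbiased uniformly near $\delta$, then \eqref{M2hat} and \eqref{M2} show that $T_m$ attains $\omega=(1-c)\mu$ there. By Theorem 1(i) and \eqref{cone2}, $(1-c)\ell^T\mu\le-\ell^T\mu$. As $\ell^T\mu>0$, this gives $c\ge2$. \hfill$\Box$

\begin{center}{\sc References}\end{center}
\begin{description}
\item{\sc Akaike, H.} (1974). A new look at the statistical model identification. {\em IEEE Trans. Automat. Control} {\bf 19}, 716--23.
\item{\sc Brown, L.D.} (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\em Ann. Math. Statist.} {\bf 42}, 855--903.
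\item{\sc Datta, G.S. \& Lahiri, P.} (2000). A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems. {\em Statist. Sinica} {\bf 10}, 613--27.
\item{\sc Datta, G.S., Rao, J.N.K. \& Smith, D.D.} (2005). On measuring the variability of small area estimators under a basic area level model. {\em Biometrika} {\bf 92}, 183--96.
\item{\sc Fay, R.E. \& Herriot, R.A.} (1979). Estimates of income for small places: an application of James--Stein procedures to census data. {\em J. Am. Statist. Assoc.} {\bf 74}, 269--77.
\item{\sc Gill, R.D. \& Levit, B.Y.} (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli} {\bf 1}, 59--79.
\item{\sc Guo, D., Wu, Y., Shamai, S. \& Verd\'u, S.} (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. {\em IEEE Trans. Inform. Theory} {\bf 57}, 2371--85.
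\item{\sc Hall, P. \& Maiti, T.} (2006). On parametric bootstrap methods for small area prediction. {\em J. R. Statist. Soc.} B {\bf 68}, 221--38.
\item{\sc Hirose, M.Y.} (2016). Non-area-specific adjustment factor for second-order efficient empirical Bayes confidence interval. arXiv:1607.04407.
\item{\sc Hirose, M.Y. \& Lahiri, P.} (2018). Estimating variance of random effects to solve multiple problems simultaneously. {\em Ann. Statist.} {\bf 46}, 1721--41.
\item{\sc Hodges, J.L. \& Lehmann, E.L.} (1950). Some problems in minimax point estimation. {\em Ann. Math. Statist.} {\bf 21}, 182--97.
\item{\sc Hoeffding, W.} (1984). Range preserving unbiased estimators in the multinomial case. {\em J. Am. Statist. Assoc.} {\bf 79}, 712--4.
\item{\sc Jiang, J., Lahiri, P. \& Nguyen, T.} (2018). A unified Monte-Carlo jackknife for small area estimation after model selection. {\em Ann. Math. Sci. Appl.} {\bf 3}, 405--38.
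\item{\sc Jiang, J., Lahiri, P. \& Wan, S.-M.} (2002). A unified jackknife theory for empirical best prediction with M-estimation. {\em Ann. Statist.} {\bf 30}, 1782--810.
\item{\sc Jiang, J. \& Torabi, M.} (2020). Sumca: simple, unified, Monte-Carlo-assisted approach to second-order unbiased mean-squared prediction error estimation. {\em J. R. Statist. Soc.} B {\bf 82}, 467--85.
\item{\sc Komaki, F.} (1996). On asymptotic properties of predictive distributions. {\em Biometrika} {\bf 83}, 299--313.
\item{\sc Lahiri, S.N. \& Maiti, T.} (2006). Nonnegative mean squared prediction error estimation in small area estimation. arXiv:math/0604075.
\item{\sc Lahiri, S.N., Maiti, T., Katzoff, M. \& Parsons, V.} (2007). Resampling-based empirical prediction: an application to small area estimation. {\em Biometrika} {\bf 94}, 469--85.
\item{\sc Prasad, N.G.N. \& Rao, J.N.K.} (1990). The estimation of the mean squared error of small-area estimators. {\em J. Am. Statist. Assoc.} {\bf 85}, 163--71.
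\item{\sc Stam, A.J.} (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. {\em Inform. Control} {\bf 2}, 101--12.
\end{description}

\end{document}
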